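\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{cor}[thm]{Corollary}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{fact}[thm]{Fact}{\bfseries}{\itshape}

\newcommand{\PL}{\mathbf{PL}}
\newcommand{\dep}{\mathop{=\!}}
\newcommand{\PDI}{\PL(\dep(\cdot),\subseteq)}
\newcommand{\vvee}{\mathbin{\backslash\!\!\!\vee}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\title{Asymptotically shortest normal forms for propositional logic with dependence and inclusion atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotically shortest normal forms in team semantics}
\institute{}
\maketitle

\begin{abstract}
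Yang proved that propositional logic with dependence and inclusion atoms defines every team property that contains the empty team. We prove a sharp quantitative form of this theorem. Every such property over $n$ variables is defined by a formula with at most $(1+o(1))2^{2^n}/\log_2 n$ occurrences of variables and constants, and at most $(2+o(1))2^{2^n-n}$ dependence and inclusion atoms, each in a single variable. For almost all properties, the first bound is asymptotically exact and the second is tight up to a constant factor, even if atoms of all arities are allowed. Only $2^{O(n)}$ of our atoms are dependence atoms, whereas Yang's normal form typically has doubly exponentially many. We also determine which sets of atoms (with the empty team property, and closed under substitution of variables) give expressive completeness, and which operations on team properties are definable over a fixed finite set of variables.
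\end{abstract}

\section{Introduction}

In {\em team semantics}, which goes back to Hodges \cite{Hodges97} and underlies V\"a\"an\"anen's dependence logic \cite{Vaananen07}, a formula is true or false in a set of assignments, called a {\em team}. This makes room for atoms that compare different assignments, such as dependence atoms and Galliani's inclusion atoms \cite{Galliani12}. A propositional formula in $n$ variables then defines a {\em team property}, that is, a family of subsets of $\{0,1\}^n$. The first question about a propositional team logic is which families it defines.

Most of these logics have no connective that complements a property. Even so, propositional dependence logic defines all nonempty downward closed properties \cite{YV16}, and propositional inclusion logic defines all union closed properties that contain the empty team \cite{HS15,Yang22}. Yang \cite{Yang24} showed that the logic $\PDI$ with both kinds of atoms defines {\em every} property that contains the empty team. Her normal form rules out the unwanted teams one at a time. It spends $\Theta(n2^n)$ symbols on each of them, and it uses inclusion atoms of arity $n$.

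The class of properties in Yang's theorem cannot be enlarged, so what remains is to find the resources that the theorem requires. The closest quantitative work is that of L\"uck and Vilander \cite{LV19}, on the length of formulas defining the standard atoms, and of H\"aggblom, Hirvonen and V\"a\"an\"anen \cite{HHV25}, on the number of atoms needed to lower the arity of an atom. Both use notions of dimension (see also \cite{HLSV14,HLV24}) and obtain exponential lower bounds for particular properties. As far as we know, the cost of defining an arbitrary team property has not been determined before.

In Section 3 we determine this cost. We construct a normal form whose only non-classical atoms have the forms $\dep(p)$, $\top\subseteq p$ and $\bot\subseteq p$ (Theorem~\ref{main}), and we prove corresponding lower bounds (Theorem~\ref{lower}). The table summarises the results. In it, $T$ ranges over the properties over $n$ variables that contain the empty team, and length counts occurrences of variables and constants.
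\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Formula of \cite{Yang24} & Our formula & Lower bound\\
 & (almost all $T$) & (all $T$) & (almost all $T$)\\
\hline
length & $\Theta(n2^{2^n+n})$ & $(1+o(1))2^{2^n}/\log_2 n$ & $(1-o(1))2^{2^n}/\log_2 n$\\
non-classical atoms & $\Theta(n2^{2^n+n})$ & $(2+o(1))2^{2^n-n}$ & $(\frac13-o(1))2^{2^n-n}$\\
atoms $\dep(p)$ & $\Theta(n2^{2^n+n})$ & $n2^{2n-1}$ & $(1-o(1))2^n$\\
\hline
\end{tabular}
\end{center}
One formula meets all three upper bounds. The first two lower bounds hold for all of $\PDI$, with full negation and atoms of every arity. The third holds when all dependence atoms have the form $\dep(p)$. The first also survives the addition of global disjunction, intuitionistic implication and classical negation. So for almost all properties, classical negation does not save even a constant factor in length.

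Our main tool is that, among teams of one fixed size, the local disjunction can be made to act as the global one. We combine it with known results on Boolean formulas: Lupanov's upper bound \cite{Lupanov60}, Valiant's formulas for majority \cite{Valiant84}, and Berkowitz's removal of negations on inputs of fixed weight \cite{Berkowitz82}. It is not enough to apply Lupanov's bound to $T$ as a function of $2^n$ membership bits. That gives about $2^{2^n}/n$ leaves, each to be replaced by a formula that mentions all $n$ variables. Instead, we cut the truth table of $T$ into rows, store each row in a classical formula, and let the team select one of its own valuations at which a row is read.

In Section 4 we extend Yang's theorem in three further ways. We give a completeness criterion for sets of atoms that have the empty team property and are closed under substitution of variables, and show that every complete set attains the first two upper bounds above. We translate the extension of $\PDI$ with global disjunction back into $\PDI$ at singly exponential cost, where the normal form of \cite{Yang24} gives a doubly exponential bound. Finally, for a fixed finite set of variables, we characterise the definable operations on team properties, with Yang's theorem as the nullary case. Section 5 lists some open questions.

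\section{Preliminaries}

Fix a set $N=\{p_1,\dots,p_n\}$ of variables, $n\geq1$, and put $M=2^n$. All formulas have their variables in $N$. Logarithms are to base $2$. Asymptotic notation refers to $n\to\infty$ and is uniform in the property being defined.

The formulas of $\PDI$ are given by
\[\phi::=p\mid\bot\mid\dep(\vec p,q)\mid\vec a\subseteq\vec b\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi,\]
where $p,q\in N$, $\vec p$ is a sequence of variables, and $\vec a,\vec b$ are nonempty sequences of equal length over $N\cup\{\top,\bot\}$. The {\em dependence atoms} $\dep(\vec p,q)$ and the {\em inclusion atoms} $\vec a\subseteq\vec b$ are together called {\em dependency atoms}. Their {\em arity} is the length of $\vec p$ or of $\vec a$. A dependence atom $\dep(q)$ of arity $0$ is a {\em constancy atom}. A formula without dependency atoms is {\em classical}. As a formula, $\top$ stands for $\neg\bot$. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

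A {\em team} is a subset of the set $2^N$ of the $M$ valuations $v:N\to\{0,1\}$. We put $v(\top)=1$ and $v(\bot)=0$. Satisfaction is defined as in \cite{Yang24}:
\begin{itemize}
\item $t\models p$ iff $v(p)=1$ for all $v\in t$, and $t\models\bot$ iff $t=\emptyset$;
\item $t\models\dep(\vec p,q)$ iff any two members of $t$ that agree on $\vec p$ agree on $q$;
\item $t\models\vec a\subseteq\vec b$ iff for each $v\in t$ there is $u\in t$ with $v(\vec a)=u(\vec b)$;
\item $t\models\neg\phi$ iff there is no $v\in t$ with $\{v\}\models\phi$;
\item $t\models\phi\wedge\psi$ iff $t\models\phi$ and $t\models\psi$;
\item $t\models\phi\vee\psi$ iff $t=t_1\cup t_2$ for some $t_1\models\phi$ and $t_2\models\psi$.
\end{itemize}
In the last clause we call $t_1$ and $t_2$ the {\em parts} for $\phi$ and $\psi$. They may overlap. We sometimes add the {\em global disjunction}, the {\em intuitionistic implication} or the {\em classical negation}:
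\begin{itemize}
\item $t\models\phi\vvee\psi$ iff $t\models\phi$ or $t\models\psi$;
\item $t\models\phi\to\psi$ iff every subteam of $t$ that satisfies $\phi$ satisfies $\psi$;
\item $t\models{\sim}\phi$ iff $t\not\models\phi$.
\end{itemize}

A formula $\phi$ {\em defines} the property $\sem\phi=\{t\subseteq2^N:t\models\phi\}$, and $\phi\equiv\psi$ means $\sem\phi=\sem\psi$. Let $\PP$ be the set of properties that contain $\emptyset$, so that $|\PP|=2^{2^M-1}$. A statement holds for {\em almost all} $T\in\PP$ if the fraction of $\PP$ on which it fails tends to $0$.

We use the following standard facts. Every formula without $\sim$ is true in $\emptyset$ (the {\em empty team property}). For such formulas, a team that satisfies one disjunct of a local disjunction $\vee$ therefore satisfies the disjunction. Satisfaction depends only on the restriction of the team to the variables of the formula ({\em locality}). Formulas of $\PDI$ without dependence atoms define union closed properties. Classical formulas and formulas $\neg\phi$ are {\em flat}: they hold in $t$ iff they hold in each singleton $\{v\}\subseteq t$. On singletons, classical formulas have their usual meaning. Both $\wedge$ and $\vee$ distribute over $\vvee$.

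\begin{defn}
The {\em length} $|\phi|$ of $\phi$ is the number of occurrences of variables and constants in $\phi$, including those inside dependency atoms. A formula is {\em simple} if it is built by $\wedge$ and $\vee$ from formulas of the forms
\[\bot,\quad\top,\quad p,\quad\neg p,\quad\dep(p),\quad\top\subseteq p,\quad\bot\subseteq p.\]
\end{defn}

Atoms, too, are always counted by occurrences. Putting a classical formula in negation normal form does not change its length, so we regard classical formulas as simple.

\section{Expressive completeness via short normal forms}

We first recall the known normal form and two results on classical formulas. We then show how to treat each team size separately, construct the new normal form, and prove the lower bounds.

\subsection{Classical formulas and the known normal form}

Write $p^1=p$ and $p^0=\neg p$. For a valuation $v$, a team $t$ and $k\geq0$, put
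\[\chi_v=\bigwedge_{i=1}^np_i^{v(p_i)},\qquad\chi_t=\bigvee_{v\in t}\chi_v,\qquad\mu_k=\bigvee_{j=1}^k\bigwedge_{i=1}^n\dep(p_i).\]
For $t\neq\emptyset$, put $\rho_t=\mu_{|t|-1}\vee\chi_{2^N\setminus t}$. Then
\[s\models\chi_t\iff s\subseteq t,\qquad s\models\mu_k\iff|s|\leq k,\qquad s\models\rho_t\iff t\nsubseteq s.\]
These formulas are from \cite{YV16}, the last two being due to Huuskonen. The first equivalence shows that every flat formula is equivalent to a classical formula of length at most $nM$.

Yang \cite{Yang24} defines $T\in\PP$ by $\bigwedge_{t\notin T}(\rho_t\vee\sigma_t)$. Here $\sigma_t$ is a disjunction of $M-|t|$ inclusion atoms of arity $n$, saying that a nonempty team is not contained in $t$. For almost all $T$, about half of all teams lie outside $T$, and most of them have size about $M/2$. This gives the entries $\Theta(nM2^M)$ in the table of Section 1.

We shall use the following two results (see also \cite{Jukna12,Wegener87}).

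\begin{fact}[Lupanov \cite{Lupanov60}]\label{lupanov}
Let $L(m)$ be the least number such that every Boolean function of $m$ variables is expressed by a classical formula of length at most $L(m)$. Then $L(m)=(1+o(1))2^m/\log m$ as $m\to\infty$.
\end{fact}

\begin{fact}[Valiant \cite{Valiant84}]\label{valiant}
For $0\leq k\leq m+1$, the statement ``at least $k$ of $x_1,\dots,x_m$ are true'' is expressed by a formula of length polynomial in $m$, built from variables and constants by $\wedge$ and $\vee$.
\end{fact}

Valiant's result concerns the majority function. The form above follows by fixing $m+1$ inputs of the majority function of $2m+1$ variables.

\subsection{Negating on teams of a fixed size}

That the arity of atoms can be lowered in the propositional setting is known \cite{HHV25,Yang22}. We need the following explicit version. Put $\underline1=\top$ and $\underline0=\bot$, and define
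\[\iota_v=\bigvee_{i=1}^n\Big(\big(\chi_v\vee p_i^{1-v(p_i)}\big)\wedge\big(\underline{v(p_i)}\subseteq p_i\big)\Big).\]

\begin{lem}\label{iota}
A nonempty team $s$ satisfies $\iota_v$ iff $v\in s$.
\end{lem}
\begin{proof}
If $s\models\iota_v$, the part for some disjunct, say the $i$th, is nonempty. By the inclusion atom, it has a member that agrees with $v$ on $p_i$. By the other conjunct, this member is $v$. Conversely, let $v\in s$. The team $\{v\}\cup\{u\in s:u(p_i)\neq v(p_i)\}$ satisfies the $i$th disjunct, and the union of these $n$ teams is $s$.
\qed\end{proof}

As in \cite{HS15,Yang22}, it follows that the formula
\[\epsilon_t=\chi_t\wedge\bigwedge_{v\in t}\iota_v\]
defines $\{\emptyset,t\}$. It is simple and has length $2^{O(n)}$.

A {\em membership formula} is an ordinary Boolean formula $f$ in negation normal form whose variables are $x_v$ for $v\in2^N$. For a team $s$, let $f(s)$ be its value when $x_v$ is true exactly for $v\in s$. Part (ii) of the next lemma uses Berkowitz's method \cite{Berkowitz82} (see \cite[Chapter 6]{Wegener87}).

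\begin{lem}\label{member}
Let $f$ be a membership formula.
\begin{enumerate}[(i)]
\item If $f$ has no negated variables, there is a formula $f^*$ such that every nonempty team $s$ satisfies $f^*$ iff $f(s)=1$.
\item For $1\leq k\leq M$, there is a formula $f^{[k]}$ such that every team $s$ of size $k$ satisfies $f^{[k]}$ iff $f(s)=1$.
\end{enumerate}
Both formulas are simple, contain no constancy atoms, and have length at most $|f|\cdot2^{O(n)}$.
\end{lem}
\begin{proof}
(i) Replace each $x_v$ by $\iota_v$, and argue by induction on $f$. Variables are covered by Lemma~\ref{iota}, and constants and conjunctions are immediate. Let $f=f_1\vee f_2$. If $f(s)=1$, then $s$ satisfies some $f_i^*$, and hence $f^*$. If $s\models f^*$, then some $f_i^*$ has a nonempty part $s'\subseteq s$. Thus $f_i(s')=1$, and $f_i(s)=1$ since $f_i$ is monotone.

(ii) If $|s|=k$, then $v\notin s$ iff $s$ has at least $k$ members different from $v$. Replace each $\neg x_v$ in $f$ by the formula that Fact~\ref{valiant} gives for the latter statement, and apply (i).
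\qed\end{proof}

By Fact~\ref{valiant} and Lemma~\ref{member}(i), for $1\leq k\leq M+1$ there is a simple formula $\tau_k$ of length $2^{O(n)}$, without constancy atoms, such that
\[s\models\tau_k\iff|s|\geq k\text{ or }s=\emptyset.\]
With these formulas we can simulate a global disjunction.

\begin{lem}\label{slice}
Let $\Phi_1,\dots,\Phi_M$ be finite sets of formulas with the empty team property, and put
\[\Omega(\Phi_1,\dots,\Phi_M)=\bigwedge_{k=1}^M\Big(\mu_{k-1}\vee\tau_{k+1}\vee\bigvee_{\phi\in\Phi_k}(\tau_k\wedge\phi)\Big).\]
A nonempty team $t$ satisfies this formula iff $t\models\phi$ for some $\phi\in\Phi_{|t|}$.
\end{lem}
\begin{proof}
If $|t|\neq k$, then $t$ satisfies $\mu_{k-1}$ or $\tau_{k+1}$, and hence the $k$th conjunct. So only the conjunct with $k=|t|$ matters. It holds if $t$ satisfies some $\phi\in\Phi_k$. Conversely, suppose that it holds. The part for $\tau_{k+1}$ is empty, and the part for $\mu_{k-1}$ is a proper subset of $t$. Hence the part for some $\tau_k\wedge\phi$ is nonempty. This part has at least $k$ members, so it is $t$.
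\qed\end{proof}

This already shows that either kind of atom can be used sparingly.

\begin{cor}\label{few}
Every $T\in\PP$ is defined by a simple formula with $n\binom M2$ constancy atoms, and also by a simple formula with $2^{O(n)}$ inclusion atoms.
\end{cor}
\begin{proof}
If $|s|=|t|\geq1$, then $s\models\chi_t$ iff $s=t$, and $s\models\rho_t$ iff $s\neq t$. For the first claim, apply Lemma~\ref{slice} to $\Phi_k=\{\chi_t:t\in T,\ |t|=k\}$. Constancy atoms occur only in $\mu_0,\dots,\mu_{M-1}$, which contain $n\binom M2$ of them. For the second claim, let the only member of $\Phi_k$ be the conjunction of all $\rho_t$ with $t\notin T$ and $|t|=k$. Inclusion atoms then occur only in $2M$ formulas of the form $\tau_j$.
\qed\end{proof}

\subsection{The short normal form}

In the formulas above, each copy of $\chi_t$ or $\rho_t$ settles the membership of one team. We now make one classical formula settle the membership of $2^{n-1}$ teams.

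Assume $n\geq7$. Put $p=p_n$ and
\[X=\{v\in2^N:v(p)=1\},\qquad H=|X|=M/2.\]
Partition $2^N\setminus X$ into two sets $Y$ and $Z$ with $|Z|=n^2$. The first $n-1$ coordinates identify $X$ with the vector space $\mathbb F_2^{n-1}$. For $s\subseteq X$ and $v\in X$, let $s+v=\{u+v:u\in s\}$ be the {\em translate} of $s$ by $v$. Call $s$ {\em rigid} if
\[|(s+v)\setminus s|\geq2\quad\text{for all nonzero }v\in X.\]
Translates of rigid sets are rigid, and rigid sets are nonempty. So from each translation class of rigid sets we can choose one set that contains $0$. Let $R$ be the collection of the chosen sets, and write $r^-=r\setminus\{0\}$ for $r\in R$. Note that $r+v$ is the disjoint union of $r^-+v$ and $\{v\}$. The translation classes will play a role like that of the Hamming spheres in Lupanov's proof of Fact~\ref{lupanov}.

\begin{lem}\label{rigid}
\begin{enumerate}[(i)]
\item If $r\in R$ and $r^-+u\subseteq r+v$, then $u=v$.
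\item Every rigid set is $r+v$ for exactly one pair $(r,v)\in R\times X$. Hence $|R|\leq2^H/H$.
\item At most $H^22^{H/2}$ subsets of $X$ are not rigid.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The assumption gives $(r+u)\setminus(r+v)\subseteq\{u\}$. Translating by $v$, we get $|(r+(u+v))\setminus r|\leq1$. Since $r$ is rigid, $u+v=0$.

(ii) The existence of the pair and the uniqueness of $r$ follow from the choice of $R$. The uniqueness of $v$ follows from (i).

(iii) Fix $v\neq0$, and partition $X$ into the $H/2$ pairs $\{u,u+v\}$. Then $|(s+v)\setminus s|$ is the number of pairs that $s$ meets in exactly one point. This number is $0$ for $2^{H/2}$ sets $s$, and it is $1$ for $(H/2)2^{H/2}$ sets $s$. Summing over $v$ gives at most $(H-1)(1+H/2)2^{H/2}\leq H^22^{H/2}$ sets.
\qed\end{proof}

Fix $T\in\PP$. For $r\in R$, $c\subseteq Y$ and $d\subseteq Z$, choose a classical formula $\alpha_{r,c,d}$ in the variables $p_1,\dots,p_{n-1}$, of length at most $L(n-1)$, such that for all $v\in X$,
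\begin{equation}\label{row}
\{v\}\models\alpha_{r,c,d}\iff(r+v)\cup c\cup d\in T.
\end{equation}
For $0\leq j\leq|Z|$, define
\begin{align*}
\theta_r&=\bigvee_{u\in X}\epsilon_{r^-+u},\\
\beta_d&=(p\vee\chi_{Z\setminus d})\wedge(\bot\subseteq p),\\
\lambda_{r,c,j}&=\bigwedge_{d\subseteq Z,\ |d|=j}(\beta_d\vee\neg p\vee\alpha_{r,c,d}).
\end{align*}
We call the displayed conjuncts of $\lambda_{r,c,j}$ its {\em rows}. Of a team that meets $X$ in $r+v$ and has $j$ members in $Z$, the formula $\theta_r\vee\lambda_{r,c,j}$ says
\begin{center}
``the valuation $v$ passes the test stored in the row that the team's members in $Z$ select.''
\end{center}

\begin{lem}\label{lookup}
Let $t=(r+v)\cup c\cup e$, where $r\in R$, $v\in X$, $c\subseteq Y$ and $e\subseteq Z$. Then
\[t\models\theta_r\vee\lambda_{r,c,|e|}\iff t\in T.\]
\end{lem}
\begin{proof}
Suppose $t\in T$. The team $r^-+v$ satisfies $\theta_r$, so it suffices to show that $\{v\}\cup c\cup e$ satisfies each row of $\lambda_{r,c,|e|}$. In every row, take $c\cup e$ as the part for $\neg p$. In the row for $d=e$, take $\{v\}$ as the part for $\alpha_{r,c,e}$, which is possible by (\ref{row}). If $d\neq e$, then there is $z\in e\setminus d$, because $|d|=|e|$. In that row, take $\{v,z\}$ as the part for $\beta_d$. The remaining parts are empty.

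Conversely, suppose $t=t_1\cup t_2$, where $t_1\models\theta_r$ and $t_2\models\lambda_{r,c,|e|}$. The team $t_1$ is a possibly empty union of sets $r^-+u$, each contained in $t\cap X=r+v$. By Lemma~\ref{rigid}(i), $t_1\subseteq r^-+v$. Hence $v\in t_2$. Now consider the row for $d=e$. A nonempty team that satisfies $\beta_e$ has a member in which $p$ is false, and this member lies in $Z\setminus e$. As $t$ is disjoint from $Z\setminus e$, the part for $\beta_e$ is empty. Also, $v$ is not in the part for $\neg p$. So $v$ is in the part for $\alpha_{r,c,e}$, and $t\in T$ by flatness and (\ref{row}).
\qed\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Every team property over $n$ variables that contains the empty team is defined by a simple formula that has
\begin{enumerate}[(i)]
\item length at most $(1+o(1))\,2^{2^n}/\log n$,
\item at most $(2+o(1))\,2^{2^n-n}$ dependency atoms, and
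\item fewer than $n2^{2n-1}$ constancy atoms.
\end{enumerate}
\end{thm}
\begin{proof}
Let $T\in\PP$. For $n<7$ use the first formula of Corollary~\ref{few}, so assume $n\geq7$. For $r\in R$ and $c\subseteq Y$, let $g_{r,c}$ be a membership formula with
\[g_{r,c}(t)=1\iff t\cap X\text{ is a translate of }r\text{ and }t\cap Y=c.\]
A disjunctive normal form of length at most $HM$ will do. For $1\leq k\leq M$, let $\Phi_k$ consist of
\begin{enumerate}[(a)]
\item the formulas $\chi_s$ such that $s\in T$, $|s|=k$ and $s\cap X$ is not rigid;
\item the formulas $g_{r,c}^{[k]}\wedge(\theta_r\vee\lambda_{r,c,j})$ such that $r\in R$, $c\subseteq Y$, $0\leq j\leq|Z|$ and $|r|+|c|+j=k$.
\end{enumerate}
We show that the simple formula $\omega_T=\Omega(\Phi_1,\dots,\Phi_M)$ is as required.

The empty team satisfies $\omega_T$ and belongs to $T$. Let $|t|=k\geq1$. By Lemma~\ref{slice}, we have to show that $t$ satisfies a member of $\Phi_k$ iff $t\in T$. Note that $t$ satisfies a formula $\chi_s$ in (a) iff $t=s$.

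If $t\cap X$ is not rigid, then $t$ satisfies no $g_{r,c}^{[k]}$, and it satisfies a formula in (a) iff $t\in T$. If $t\cap X$ is rigid, then $t$ satisfies no formula in (a). Write $t=(r+v)\cup c\cup e$ as in Lemma~\ref{lookup}. By Lemma~\ref{rigid}(ii), the first conjunct of a formula in (b) holds in $t$ for exactly one triple, namely $(r,c,|e|)$. By Lemma~\ref{lookup}, its second conjunct holds iff $t\in T$. Thus $\sem{\omega_T}=T$.

It remains to count. Each triple $(r,c,d)$ contributes exactly one row to $\omega_T$, in the conjunct with $k=|r|+|c|+|d|$. So the number of rows is
\[|R|\cdot2^{|Y|+|Z|}\leq2^M/H=2\cdot2^{M-n}.\]
A row contains exactly one dependency atom and has length at most $L(n-1)+n^3+4$. By Fact~\ref{lupanov}, the rows have total length at most
\[\frac{2^M}{H}\Big((1+o(1))\frac{H}{\log(n-1)}+n^3+4\Big)=(1+o(1))\frac{2^M}{\log n}.\]

Outside the rows, each member of each $\Phi_k$ contributes length $2^{O(n)}$, including its copy of $\tau_k$. Over all $k$, there are at most $H^22^{H/2}\cdot2^H=H^22^{3M/4}$ members of type (a), by Lemma~\ref{rigid}(iii). There are at most $2^{H+|Y|}(|Z|+1)=(n^2+1)2^{M-n^2}$ members of type (b). The disjuncts $\mu_{k-1}$ and $\tau_{k+1}$ contribute $2^{O(n)}$ in total. So the length outside the rows, and with it the number of dependency atoms outside the rows, is at most
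\[2^{M-n^2+O(n)}=o(2^{M-n}).\]
This proves (i) and (ii). Constancy atoms occur only in the disjuncts $\mu_{k-1}$, so there are $n\binom M2<n2^{2n-1}$ of them.
\qed\end{proof}

\subsection{Lower bounds}

The lower bound on length will follow from the counting argument of Riordan and Shannon \cite{RS42}. For the number of dependency atoms, we first have to limit the information carried by the classical subformulas, whose number and length are unrestricted.

\begin{lem}\label{count}
For $k\geq1$, the formulas of $\PDI$ with at most $k$ dependency atoms define at most $2^{k(3M+O(n^2))}$ properties.
\end{lem}
\begin{proof}
Call a formula {\em reduced} if it is generated by
\[\psi::=(A\wedge\alpha)\vee\beta\mid(\psi\wedge\psi)\vee\beta\mid(\psi\vee\psi)\vee\beta,\]
where $A$ ranges over dependency atoms and $\alpha,\beta$ over classical formulas. If $\psi$ is reduced and $\gamma$ is classical, then $\psi\vee\gamma$ and $\psi\wedge\gamma$ are equivalent to reduced formulas with the same dependency atoms as $\psi$. For $\psi\vee\gamma$, merge $\gamma$ with the outermost $\beta$. For $\psi\wedge\gamma$, use induction on $\psi$ and the equivalence
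\[(\phi_1\vee\phi_2)\wedge\gamma\equiv(\phi_1\wedge\gamma)\vee(\phi_2\wedge\gamma),\]
which holds because $\gamma$ is flat. Moreover, $A\equiv(A\wedge\top)\vee\bot$, and every negated formula is equivalent to a classical one. By induction, every formula is thus equivalent to a classical formula or to a reduced formula with no more dependency atoms.

A reduced formula with $j$ dependency atoms is determined by a binary tree with $j$ leaves whose inner nodes are labelled $\wedge$ or $\vee$, by $j$ atoms, and by $3j-1$ classical formulas. There are at most $8^j$ such trees, and $2^M$ classical formulas up to equivalence. Up to equivalence there are at most $n2^n$ dependence atoms. There are at most $2^{(n+2)^2}$ inclusion atoms, since $\vec a\subseteq\vec b$ depends only on the set of pairs $(a_i,b_i)$. Summing over $j\leq k$ and adding the classical formulas gives the bound.
\qed\end{proof}

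The next lemma is a variant of the dimension arguments in \cite{HHV25,HLSV14,LV19}.

\begin{lem}\label{cover}
If a formula $\phi$ of $\PDI$ has $k$ dependence atoms, each of arity at most $m$, then $\sem\phi$ is a union of at most $2^{k2^m}$ union closed properties.
\end{lem}
\begin{proof}
Replace the maximal negated subformulas by classical formulas. Each remaining atom $\dep(\vec p,q)$ is equivalent to the global disjunction of at most $2^{2^m}$ classical formulas, one for each Boolean function $h$, stating that $q=h(\vec p)$. Distribute $\wedge$ and $\vee$ over $\vvee$. The result is a global disjunction of at most $2^{k2^m}$ formulas of $\PDI$ without dependence atoms.
\qed\end{proof}

A family $U$ {\em shatters} a set $s$ if $\{t\cap s:t\in U\}=\wp(s)$. By the Sauer--Shelah lemma \cite{Sauer72}, a family of subsets of an $M$-element set that shatters no set of size $j$ has at most $\sum_{i<j}\binom Mi$ members.

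\begin{thm}\label{lower}
The following hold for almost all $T\in\PP$.
\begin{enumerate}[(i)]
\item Every formula that defines $T$ in the extension of $\PDI$ with $\vvee$, $\to$ and $\sim$ has length at least $(1-o(1))\,2^{2^n}/\log n$.
\item Every formula of $\PDI$ that defines $T$ has at least $(\frac13-o(1))\,2^{2^n-n}$ dependency atoms.
\item Every formula of $\PDI$ that defines $T$, and whose dependence atoms have arity at most $m$, has at least $(2^n-2n^2-2)/2^m$ dependence atoms.
\end{enumerate}
\end{thm}
\begin{proof}
(i) On singletons, both $\neg$ and $\sim$ reverse the truth value, and $\neg\phi$ depends only on the singletons that satisfy $\phi$. So if $w$ is a string of negation signs, then $\neg w\phi$ is equivalent to $\neg\phi$ or to $\neg\neg\phi$. Also ${\sim}{\sim}\phi\equiv\phi$. We may therefore assume that no four negation signs are consecutive. A formula of length at most $\ell$ is then a string of $O(\ell)$ symbols, of which at most $\ell$ are variables and the rest come from a fixed alphabet. Hence such formulas define at most $(Cn)^\ell$ properties, for an absolute constant $C\geq2$. For $\ell=\lfloor(2^M-M)/\log(Cn)\rfloor$, this is at most $2^{1-M}|\PP|$.

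(ii) By Lemma~\ref{count}, there is a constant $C'$ such that the formulas with at most $(2^M-M)/(3M+C'n^2)$ dependency atoms define at most $2^{1-M}|\PP|$ properties, for all large $n$.

(iii) Choose $T\in\PP$ uniformly, so that the nonempty teams belong to $T$ independently with probability $1/2$. Call a sequence of teams $t_1,\dots,t_{2n}$ {\em free} if its $M^2-1$ unions over nonempty sets of indices are nonempty and pairwise distinct. The probability that $T$ contains all these unions for some free sequence is at most $2^{2nM}\cdot2^{1-M^2}$, which tends to $0$. By the law of large numbers, the probability that $|T|<2^{M-2}$ also tends to $0$. Suppose that neither event occurs.

Let $U\subseteq T$ be union closed. If $U$ shattered a set $s=\{v_1,\dots,v_{2n}\}$ of size $2n$, we could choose $t_i\in U$ with $t_i\cap s=\{v_i\}$. This would be a free sequence with all its unions in $T$. So $U$ shatters no such set, and
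\[|U|\leq\sum_{i<2n}\binom Mi\leq M^{2n}=2^{2n^2}.\]
If $T$ is defined with $k$ dependence atoms of arity at most $m$, then Lemma~\ref{cover} gives $2^{k2^m}\cdot2^{2n^2}\geq2^{M-2}$, as required.
\qed\end{proof}

\begin{cor}
The least length of a $\PDI$-formula defining $T$ is asymptotic to $2^{2^n}/\log n$, both in the worst case over $T\in\PP$ and for almost all $T\in\PP$. The same holds if only simple formulas are allowed, or if $\vvee$, $\to$ and $\sim$ are added.
\end{cor}

\section{Expressive completeness for other atoms and connectives}

We first ask which atoms can replace dependence and inclusion atoms. A {\em generalised atom} is an expression $A(a_1,\dots,a_m)$, where the $a_i$ are variables or constants and $A$ is a family of subsets of $\{0,1\}^m$ with $\emptyset\in A$. It holds in $t$ iff $\{v(\vec a):v\in t\}\in A$. Let $\mathcal A$ be a set of generalised atoms that is closed under substitution of variables for variables, and let $\PL(\mathcal A)$ be built from these atoms, variables and $\bot$ by $\neg$, $\wedge$ and $\vee$. We call $\PL(\mathcal A)$ {\em expressively complete} if, for every $N$, it defines every member of $\PP$.

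Identify the two valuations of a single variable $p$ with $0$ and $1$, and consider three conditions on a property $S$ over $\{p\}$:
\begin{description}
\item[$(\mathrm U)$] if $\{0\}\in S$ and $\{1\}\in S$, then $\{0,1\}\in S$;
\item[$(\mathrm D_0)$] if $\{0,1\}\in S$, then $\{0\}\in S$;
\item[$(\mathrm D_1)$] if $\{0,1\}\in S$, then $\{1\}\in S$.
\end{description}
They play the role of the maximal classes in Post's criterion for Boolean functions \cite{Post41}.

\begin{thm}\label{criterion}
Let $\mathcal A$ be as above. Then $\PL(\mathcal A)$ is expressively complete iff each of $(\mathrm U)$, $(\mathrm D_0)$ and $(\mathrm D_1)$ is violated by some atom of $\mathcal A$ whose only variable is $p$. In that case, every $T\in\PP$ is defined by a $\PL(\mathcal A)$-formula of length at most $(1+o(1))2^{2^n}/\log n$ with at most $(2+o(1))2^{2^n-n}$ atoms from $\mathcal A$.
\end{thm}
\begin{proof}
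Take $N=\{p\}$. Flat formulas, and in particular negated ones, meet all three conditions, and $\wedge$ preserves each condition. Condition $(\mathrm U)$ is union closure, which $\vee$ preserves. For $(\mathrm D_b)$, suppose that $\phi_1$ and $\phi_2$ meet it and that $\{0,1\}\models\phi_1\vee\phi_2$. The part for some $\phi_i$ contains $b$, so it is $\{b\}$ or $\{0,1\}$. In both cases $\{b\}\models\phi_i$, and thus $\{b\}\models\phi_1\vee\phi_2$. So if all atoms in the variable $p$ meet one of the conditions, then so do all formulas in $p$. One of $\dep(p)$, $\top\subseteq p$ and $\bot\subseteq p$ is then undefinable.

Conversely, an atom that violates $(\mathrm U)$ defines $\{\emptyset,\{0\},\{1\}\}$, so it is equivalent to $\dep(p)$. If $B_0$ violates $(\mathrm D_0)$, then $B_0\vee p$ defines $\{\emptyset,\{1\},\{0,1\}\}$, so it is equivalent to $\top\subseteq p$. Likewise, if $B_1$ violates $(\mathrm D_1)$, then $B_1\vee\neg p$ is equivalent to $\bot\subseteq p$. By locality and substitution, these equivalences hold for each variable of any $N$. Apply them to the formula of Theorem~\ref{main}. The number of atoms stays the same, and the length grows by $O(2^{M-n})$, with a constant depending on $\mathcal A$.
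\qed\end{proof}

In particular, none of the three forms of dependency atoms in simple formulas can be omitted, since each violates exactly one of the conditions.

Next, we show that properties with short descriptions have definitions far below the worst case. Going through the normal form of \cite{Yang24} gives only a doubly exponential bound for them.

\begin{thm}\label{translate}
\begin{enumerate}[(i)]
\item If $T\in\PP$ and $T=\{t:f(t)=1\}$ for a membership formula $f$, then $T$ is defined by a simple formula of length at most $|f|\cdot2^{O(n)}$.
\item Every formula $\phi$ of the extension of $\PDI$ with $\vvee$ is equivalent to a simple formula of length $2^{O(|\phi|)}$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Apply Lemma~\ref{slice} to $\Phi_k=\{f^{[k]}\}$.

(ii) By locality we may assume $n\leq|\phi|$. Replace each maximal negated subformula by an equivalent $\chi_t$. Replace each remaining dependence atom by the conjunction of the formulas $\rho_{\{u,v\}}$ over the pairs $\{u,v\}$ that falsify it. Replace each remaining inclusion atom $\vec a\subseteq\vec b$ by
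\[\bigwedge_{v\in2^N}\Big(\chi_{2^N\setminus\{v\}}\vee\bigvee_{u\,:\,u(\vec b)=v(\vec a)}\iota_u\Big).\]
By Lemma~\ref{iota}, the conjunct for $v$ holds in $t$ iff $v\notin t$ or some $u\in t$ has $u(\vec b)=v(\vec a)$. So all replacements preserve equivalence, and each is a simple formula of length $2^{O(n)}$.

Now distribute $\wedge$ and $\vee$ over $\vvee$. Since $\phi$ has fewer than $|\phi|$ global disjunctions, we obtain the global disjunction of a set $\Phi$ of at most $2^{|\phi|}$ simple formulas, each of length at most $|\phi|\cdot2^{O(n)}$. By Lemma~\ref{slice}, $\phi\equiv\Omega(\Phi,\dots,\Phi)$.
\qed\end{proof}

For translations into simple formulas, the exponential in (ii) is necessary (cf.\ \cite{HHV25,LV19}). Indeed, $\dep(p_1\dots p_{n-1},p_n)$ has $2^{2^{n-1}}$ maximal teams, and the union of any two of them falsifies it. By Lemma~\ref{cover}, an equivalent simple formula has at least $2^{n-1}$ constancy atoms.

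Finally, we pass from properties to operations on properties, with $N$ fixed. A {\em context} is built like a formula of $\PDI$, except that placeholders $\xi_1,\dots,\xi_m$ may also occur as atomic subformulas. They may not be arguments of dependency atoms. Given $\vec T\in\PP^m$, let $t\models\xi_i$ iff $t\in T_i$. In this way a context defines an operation $\PP^m\to\PP$.

\begin{thm}\label{operations}
An operation $F:\PP^m\to\PP$ is defined by a context over $N$ iff both of the following hold:
\begin{enumerate}[(a)]
\item for each team $t$, whether $t\in F(\vec T)$ depends only on $T_1\cap\wp(t),\dots,T_m\cap\wp(t)$;
\item $F(\vec T)\subseteq F(\vec S)$ whenever, for every $i$, we have $T_i\subseteq S_i$ and $T_i,S_i$ contain the same singletons.
\end{enumerate}
\end{thm}
\begin{proof}
Both conditions follow by induction on the context. For (a), the clauses for the connectives refer only to subteams. For (b), $\wedge$ and $\vee$ are monotone. By (a), a context $\psi$ holds in the same singletons under $\vec T$ and $\vec S$, so $\neg\psi$ defines the same property under both.

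Conversely, assume (a) and (b). For each $\vec T$ and each nonempty $t\in F(\vec T)$, let $\psi_{t,\vec T}$ be the conjunction of $\chi_t$ and the following contexts, for all $i$:
\begin{align*}
&(\epsilon_s\wedge\xi_i)\vee\chi_{t\setminus s}&&\text{for }\emptyset\neq s\subseteq t\text{ with }s\in T_i,\\
&\neg\xi_i\vee\chi_{t\setminus\{v\}}&&\text{for }v\in t\text{ with }\{v\}\notin T_i.
\end{align*}
Interpret the placeholders by $\vec S$. The first context holds in $t$ iff $s\in S_i$, because the part for its left disjunct must be $s$. The second holds in $t$ iff $\{v\}\notin S_i$. So $t\models\psi_{t,\vec T}$ iff, for every $i$, we have $T_i\cap\wp(t)\subseteq S_i\cap\wp(t)$ and these two families contain the same singletons. In that case, applying (b) to these families and using (a) twice gives $t\in F(\vec S)$. On the other hand, if $\emptyset\neq t\in F(\vec S)$, then $t\models\psi_{t,\vec S}$.

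Let $\Phi_k$ consist of all $\psi_{t,\vec T}$ with $|t|=k$. Because of the conjunct $\chi_t$, no team of size $k$ other than $t$ satisfies $\psi_{t,\vec T}$. The proof of Lemma~\ref{slice} applies unchanged to interpreted contexts, so $\Omega(\Phi_1,\dots,\Phi_M)$ defines $F$.
\qed\end{proof}

For $m=0$ the conditions are vacuous, and we recover Yang's theorem. Condition (b) describes the exact reach of the full negation: it allows monotonicity to fail through singleton teams, and in no other way. The global disjunction meets both conditions. The context defining it depends on $N$, so this notion is weaker than the uniform definability studied in \cite{Barbero24,Yang17}.

\section{Concluding remarks and further directions}

We have determined the asymptotic length needed to define a team property containing the empty team in $\PDI$. It is attained with atoms in one variable, by a formula whose number of dependency atoms is, for almost all properties, within a constant factor of the optimum.

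Two gaps remain. For the number of dependency atoms, our lower and upper bounds have the constants $1/3$ and $2$. For the number of constancy atoms in simple formulas, they are $(1-o(1))2^n$ and $n2^{2n-1}$. Theorem~\ref{lower}(iii) says almost nothing when dependence atoms of all arities are allowed, and we do not know whether polynomially many of them always suffice.

We also do not know whether $\vvee$ can be eliminated at polynomial cost when the target is all of $\PDI$, rather than its simple formulas. Lastly, Lemma~\ref{slice} uses both kinds of atoms. Finding asymptotically shortest normal forms for propositional dependence logic and for propositional inclusion logic will thus need another argument.

\begin{thebibliography}{99}

\bibitem{Barbero24}
Barbero, F.: Two strong undefinability results in inquisitive and team semantics. arXiv:2407.20889 (2024)

\bibitem{Berkowitz82}
Berkowitz, S.J.: On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto (1982)

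\bibitem{Galliani12}
Galliani, P.: Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. Annals of Pure and Applied Logic \textbf{163}(1), 68--84 (2012)

\bibitem{HHV25}
H\"aggblom, M., Hirvonen, M., V\"a\"an\"anen, J.: Expressibility and inexpressibility in propositional team logics. arXiv:2512.15680 (2025)

\bibitem{HLSV14}
Hella, L., Luosto, K., Sano, K., Virtema, J.: The expressive power of modal dependence logic. In: Advances in Modal Logic 10, pp. 294--312. College Publications (2014)

\bibitem{HLV24}
Hella, L., Luosto, K., V\"a\"an\"anen, J.: Dimension in team semantics. Mathematical Structures in Computer Science (2024), arXiv:2304.03354

\bibitem{HS15}
Hella, L., Stumpf, J.: The expressive power of modal logic with inclusion atoms. In: Proceedings of GandALF 2015, pp. 129--143 (2015)

\bibitem{Hodges97}
Hodges, W.: Compositional semantics for a language of imperfect information. Logic Journal of the IGPL \textbf{5}, 539--563 (1997)

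\bibitem{Jukna12}
Jukna, S.: Boolean Function Complexity: Advances and Frontiers. Springer (2012)

\bibitem{LV19}
L\"uck, M., Vilander, M.: On the succinctness of atoms of dependency. Logical Methods in Computer Science \textbf{15}(3), 17:1--17:28 (2019)

\bibitem{Lupanov60}
Lupanov, O.B.: Complexity of formula realization of functions of logical algebra (in Russian). Problemy Kibernetiki \textbf{3}, 61--80 (1960)

\bibitem{Post41}
Post, E.L.: The Two-Valued Iterative Systems of Mathematical Logic. Princeton University Press (1941)

\bibitem{RS42}
Riordan, J., Shannon, C.E.: The number of two-terminal series-parallel networks. Journal of Mathematics and Physics \textbf{21}, 83--93 (1942)

\bibitem{Sauer72}
Sauer, N.: On the density of families of sets. Journal of Combinatorial Theory, Series A \textbf{13}, 145--147 (1972)

\bibitem{Vaananen07}
V\"a\"an\"anen, J.: Dependence Logic: A New Approach to Independence Friendly Logic. Cambridge University Press (2007)

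\bibitem{Valiant84}
Valiant, L.G.: Short monotone formulae for the majority function. Journal of Algorithms \textbf{5}(3), 363--366 (1984)

\bibitem{Wegener87}
Wegener, I.: The Complexity of Boolean Functions. Wiley--Teubner (1987)

\bibitem{Yang17}
Yang, F.: Uniform definability in propositional dependence logic. Review of Symbolic Logic \textbf{10}(1), 65--79 (2017)

\bibitem{Yang22}
Yang, F.: Propositional union closed team logics. Annals of Pure and Applied Logic \textbf{173}(6), 103102 (2022)

\bibitem{Yang24}
Yang, F.: There are (other) ways to negate in propositional team semantics. arXiv preprint (October 2024)

\bibitem{YV16}
Yang, F., V\"a\"an\"anen, J.: Propositional logics of dependence. Annals of Pure and Applied Logic \textbf{167}(7), 557--589 (2016)

\end{thebibliography}
\end{document}
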